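# The Worst-Case Cost of Disabling up to Half of the Sensors in Count-Kernel Decentralized Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Sensor selection saves network resources, and it is natural to ask how much classification accuracy it must give up. In this paper, we consider $M$ arbitrarily dependent sensors that send $L$-level quantized observations to a fusion center. We assume that some count-kernel decision function recovers a binary label without error when all sensors are on. For fixed $L$ and every $1\le K\le M/2$, we prove that, after an optimally chosen set of $K$ sensors is disabled, the worst-case advantage of the best fusion rule over guessing is
$$\exp\Big(-\Theta\big(\log(K+1)+K(K/M)^{2/(L-1)}\big)\Big).$$
Thus, up to a logarithmic factor, an inverse-polynomial advantage can be guaranteed for $M^{2/(L+1)}$ disabled sensors and no more. Under random selection, the worst-case expected advantage is $\exp(-\Theta(K))$. Our hard examples limit every online learner that uses at most $M-K$ sensors at a time, whatever its quantizers and kernel. The matching guarantee is an existence result, which selects sensors by the arithmetic of their coefficients.

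## I. Introduction

In a wireless sensor network (WSN), a fusion center often has to classify a signal from a few bits per sensor, without knowing the distribution of the observations. Nguyen, Wainwright, and Jordan [1] introduced kernel methods for this nonparametric decentralized detection problem. Wang *et al.* [2] attached a weight to each sensor so that sensors can be switched off. Guo, Raj, Love, and Brinton [3] developed an online learning (OL) algorithm, MSOKSQ, which trains the quantizers and a count-kernel decision function while reducing the network from $M$ sensors to $M'$.

The experiments in [3] suggest that accuracy is robust to this reduction, that optimized selection beats random selection, and that the number of sensors matters more at higher quantizer precision. However, the convergence theorem [3, Theorem 2], which relates the online risk to a batch learning (BL) risk, assumes that selection is not used. In this paper, we ask what any algorithm could guarantee when it is used.

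Some assumption is needed, since the error probabilities of sensor subsets can be ordered almost arbitrarily [4]. For instance, if the label is the parity of $M$ fair bits, then losing one sensor loses everything. We make the assumption most favorable to the architecture of [3]: the full network, with its additive kernel, can classify without error. This excludes parity.

For one-bit quantizers, the assumption says that the label is a Boolean halfspace, and the closest earlier results come from complexity theory. When one sensor is kept, the bounds of Muroga [5] and Håstad [6] give a worst-case advantage of $M^{-\Theta(M)}$. Sherstov [7], [8] constructed halfspaces that polynomials of degree $cM$ approximate only with error $1-2^{-\Omega(M)}$, for an absolute constant $c>0$. By the minimax theorem, this gives advantage $2^{-\Omega(M)}$ when $M'\le cM$. The works [9], [10] bound the distinguishing power of subsets of coordinates for permutation-symmetric distributions whose smaller marginals coincide, and [11] approximates halfspaces with few variables under the uniform distribution. We know of no earlier tight bound for general halfspaces and distributions when most sensors are kept, or of its dependence on the number of quantization levels.

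**Summary of contributions.** We assume error-free classification by the full network, a fixed number $L$ of levels, and $1\le K=M-M'\le M/2$.

- We determine the worst-case advantage under optimized selection, up to constant factors in the exponent (Theorem 1). For one-bit sensors it is $\exp(-\Theta(\log(K+1)+K^3/M^2))$. In particular, disabling the most favorable one percent of a large network can leave an exponentially small advantage.

- We show that random selection gives $\exp(-\Theta(K))$ (Theorem 2). It guarantees an inverse-polynomial advantage only for $K=O(\log M)$, compared with about $M^{2/(L+1)}$ for optimized selection with the count kernel.

- We deduce a limit for all online learners (Corollary 1). For large $M$ and $K\le M^{2/(L+1)}$, we also show that the count kernel itself attains an inverse-polynomial advantage (Proposition 5).

Our proofs use several known ideas. Hard halfspaces built from random coefficients with small exponential sums appear in [7], [8]. Here the sums must be small on every set of $K$ sensors. Replacing a threshold by periodic tests at many scales goes back to Goldmann, Håstad, and Razborov [12]. The positivity argument in Step 1 of Lemma 4 is standard for Bohr sets [13], and the estimate for erased coordinates in Lemma 3 is familiar from trace reconstruction [14], [15].

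Section II describes the system model, and Section III formulates the selection problem. Section IV constructs the hard examples, and Section V develops the matching selection method. Section VI combines them, and Section VII concludes.

## II. System Model and Preliminaries

We begin with the network (Section II-A) and then specify its decision functions (Section II-B).

### A. Wireless Sensor Network System Model

Sensor $m\in\{1,\dots,M\}$ observes $X_m$ and sends a quantized value $Q_m\in\mathcal Q_0$, where $|\mathcal Q_0|=L\ge2$. The class label is $Y\in\{-1,1\}$. We call the joint distribution $P$ of $\mathbf Q=(Q_1,\dots,Q_M)$ and $Y$ a *source*. No independence is assumed.

Our guarantees leave the quantizers unchanged. In our hard examples $X_m=Q_m$, so redesigning or removing the quantizers cannot help.

### B. Kernel and Decision Function

Fix $D\ge1$ and a map $v:\mathcal Q_0\to\mathbb Z^D$ whose image contains $\mathbf 0$ and the unit vectors $\mathbf e_1,\dots,\mathbf e_D$. Let $V=\max_q\|v(q)\|_1$. We consider decision functions
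$$f(\mathbf q)=b+\sum_{m=1}^M\langle\boldsymbol\beta_m,v(q_m)\rangle,\qquad b\in\mathbb R,\quad \boldsymbol\beta_m\in\mathbb R^D. \tag{1}$$
This covers both kernels named in [3].

- The weighted count kernel $\sum_m w_m^2\mathbb 1(q_m=q_m')$, with positive weights, generates all functions $\sum_m g_m(q_m)$. Here $D=L-1$, and $v$ is a bijection onto $\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_D\}$.
- The weighted linear kernel on uniformly spaced quantization points, with an offset added, has $D=1$ and $v(\mathcal Q_0)=\{0,\dots,L-1\}$.

**Definition 1.** *A source is separable if $Yf(\mathbf Q)>0$ almost surely for some $f$ of the form (1).*

We write $\|x\|_{\mathbb T}$ for the distance from $x$ to the nearest integer. The following notion drives both sides of our analysis.

**Definition 2.** *A sensor with coefficient vector $\boldsymbol\beta_m$ is $\eta$-quiet at frequency $\theta$ if $\|\theta\beta_{m,d}\|_{\mathbb T}\le\eta$ for $d=1,\dots,D$.*

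Logarithms are natural. The positive constants $c,C$ may change from line to line. They, and all implied constants, depend only on $v$, and hence only on $L$ for the two kernels above.

## III. Sensor Selection Model

In this section, we define the quantities to be estimated (Section III-A) and give a baseline bound (Section III-B).

### A. Problem Formulation

For a set $S$ of disabled sensors, define the *advantage*
$$A_P(S)=\max_\phi\mathbb E[Y\phi(\mathbf Q)]=\sum_{\mathbf q_{S^c}}\big|P(\mathbf q_{S^c},1)-P(\mathbf q_{S^c},-1)\big|, \tag{2}$$
where $\phi$ ranges over all $[-1,1]$-valued functions that do not depend on $\mathbf q_S$. The best accuracy of the remaining sensors is $(1+A_P(S))/2$. Enlarging $S$ cannot increase $A_P(S)$.

The worst-case advantages of optimized and random selection are
$$\Delta_{\rm opt}(M,K)=\min_P\max_{|S|=K}A_P(S),\qquad 
\Delta_{\rm rnd}(M,K)=\min_P\operatorname*{avg}_{|S|=K}A_P(S),$$
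where $P$ ranges over separable sources. These sources form a finite union of simplices, so the minima exist. Throughout, $1\le K\le M/2$, and we put
$$G=K(K/M)^{2/D},\qquad \mathcal E=\log(K+1)+G. \tag{3}$$

### B. A Baseline Guarantee

**Proposition 1.** *We have $\Delta_{\rm opt}(M,K)\ge\Delta_{\rm rnd}(M,K)\ge L^{-K}/2$.*

*Proof.* Let $S,S'$ be disjoint sets of size $K$, and let $J=L^K$. For each value of the other outputs, write a separating function as $f=g(\mathbf q_S)-g'(\mathbf q_{S'})$. Let $r\in\{1,\dots,J\}$ count the distinct values of $g$ that are at most $g(\mathbf q_S)$. Let $r'\in\{0,\dots,J\}$ count those that are at most $g'(\mathbf q_{S'})$.

If $f>0$, then $r\ge r'+1$. If $f<0$, then $r\le r'$. Hence, almost surely,
$$Y\Big[\Big(r-\frac{J+1}2\Big)-\Big(r'-\frac J2\Big)\Big]\ge\frac12 .$$
Both terms in parentheses have magnitude at most $J/2$. The first does not depend on $\mathbf q_{S'}$, and the second does not depend on $\mathbf q_S$. Taking expectations gives $A_P(S)+A_P(S')\ge1/J$. Averaging over disjoint pairs proves the claim. ∎

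## IV. Construction of Hard Sources

We first describe a family of sources concentrated near a decision boundary (Section IV-A). We then use random coefficients to defeat optimized selection (Section IV-B) and random selection (Section IV-C).

### A. Obtaining a Source From a Window Function

Fix coefficients $\boldsymbol\beta_m$ and independent random symbols $U_1,\dots,U_M$. Put
$$T_S=\sum_{m\in S}\langle\boldsymbol\beta_m,v(U_m)\rangle,$$
and let $T=T(\mathbf U)$ be the sum over all sensors. Let $u$ be a bounded integrable function with $\|u\|_1>0$, such that $tu(t)>0$ whenever $u(t)\ne0$. Define
$$Z_b=\mathbb E|u(b+T)|,\qquad F_S(t)=\mathbb E\,u(t+T_S).$$
When $Z_b>0$, let $P_b$ assign to $\mathbf q$ the probability $\Pr(\mathbf U=\mathbf q)|u(b+T(\mathbf q))|/Z_b$ and the label $\operatorname{sgn}(b+T(\mathbf q))$. This source is separable.

**Lemma 1.** *If $Z_b>0$, then $A_{P_b}(S)\le\|F_S\|_\infty/Z_b$ for every $S$. Moreover, some $b$ with $Z_b>0$ satisfies*
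$$\operatorname*{avg}_{|S|=K}A_{P_b}(S)\le\operatorname*{avg}_{|S|=K}\frac{\|F_S\|_1}{\|u\|_1}. \tag{4}$$

*Proof.* The label times $|u|$ equals $u$, so (2) gives
$$Z_bA_{P_b}(S)=\mathbb E|F_S(b+T_{S^c})|.$$
This proves the first claim. The right side has integral $\|F_S\|_1$ over $b$ and vanishes when $Z_b=0$. Also, $\int Z_b\,db=\|u\|_1$. Thus the right side of (4) is the mean of its left side under the density $Z_b/\|u\|_1$. ∎

**Proposition 2.** *We have $\Delta_{\rm opt}(M,K)\le(K+1)^{-1/2}$.*

*Proof.* Take $\boldsymbol\beta_m=\mathbf e_1$, and let each $U_m$ be uniform on two fixed symbols with images $\mathbf 0$ and $\mathbf e_1$. Let $u(t)=\operatorname{sgn}(t)\mathbb 1(|t|<1)$, so that $\|u\|_1=2$.

On $(-j,1-j)$, the function $F_S$ equals $2^{-K}\big[\binom Kj-\binom K{j-1}\big]$. By unimodality of the binomial coefficients,
$$\|F_S\|_1/2=2^{-K}\binom K{\lfloor K/2\rfloor}\le(K+1)^{-1/2}.$$
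All sets of size $K$ have the same advantage by symmetry, so (4) finishes the proof. ∎

### B. Obtaining a Hard Source for Optimized Selection

For the rest of this section, each $U_m$ is uniform on $D+1$ symbols with images $\mathbf 0,\mathbf e_1,\dots,\mathbf e_D$. The entries $\beta_{m,d}$ are drawn independently and uniformly from $[0,1]$. For $\theta\ge1$ and $a>0$,
$$\Pr(\|\theta\beta_{m,d}\|_{\mathbb T}\le a)\le 2a\lceil\theta\rceil/\theta\le4a. \tag{5}$$

For $\sigma\in(0,1]$, take $u(t)=(t/\sigma)e^{-\pi t^2/\sigma^2}$. Then $\|u\|_1=\sigma/\pi$, and the Fourier transform of $u$ is $-\mathrm i\sigma^2\theta e^{-\pi\sigma^2\theta^2}$. Fourier inversion gives
$$\|F_S\|_\infty\le\int_0^\infty\kappa(\theta)\prod_{m\in S}|\chi_m(\theta)|\,d\theta, \tag{6}$$
where
$$\kappa(\theta)=2\sigma^2\theta e^{-\pi\sigma^2\theta^2},\qquad 
\chi_m(\theta)=\frac{1+\sum_{d}e^{2\pi\mathrm i\theta\beta_{m,d}}}{D+1}.$$
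The total integral of $\kappa$ is $1/\pi$. Its integrals over $[0,1]$ and $[\sigma^{-2},\infty)$ are each at most $\sigma^2$. Since $|1+e^{2\pi\mathrm ix}|\le2-8\|x\|_{\mathbb T}^2$, we also have
$$|\chi_m(\theta)|\le1-\frac8{D+1}\max_d\|\theta\beta_{m,d}\|_{\mathbb T}^2. \tag{7}$$

**Proposition 3.** *We have $\Delta_{\rm opt}(M,K)\le42Me^{-cG}$.*

*Proof.* Set
$$\eta=\frac18\Big(\frac K{2e^3M}\Big)^{1/D},\qquad \sigma=\exp\Big(-\frac{2K\eta^2}{D+1}\Big)=e^{-cG}.$$
If $K\eta^2<1$, then $42M\sigma>1$ and there is nothing to prove. Assume $K\eta^2\ge1$.

At a fixed $\theta\ge1$, each sensor is $2\eta$-quiet with probability at most $(8\eta)^D=K/(2e^3M)$, by (5). With $j=\lceil K/2\rceil$, the probability that at least $j$ sensors are $2\eta$-quiet is therefore at most
$$\Big(\frac{eM}{j}\cdot\frac K{2e^3M}\Big)^j\le e^{-K}.$$

Consider the points $1,1+\eta,1+2\eta,\dots$ in $[1,\sigma^{-2}]$. Their number is at most $\sigma^{-2}/\eta\le e^{K/32}\sqrt K<e^K$. We can thus fix coefficients for which fewer than $K/2$ sensors are $2\eta$-quiet at each of these points. Because $\beta_{m,d}\in[0,1]$, fewer than $K/2$ sensors are $\eta$-quiet at every $\theta\in[1,\sigma^{-2}]$.

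On this interval, (7) bounds the product in (6) by $e^{-4K\eta^2/(D+1)}=\sigma^2$, simultaneously for all $S$ of size $K$. Hence $\|F_S\|_\infty\le3\sigma^2$.

Finally, $0\le T\le M$ implies
$$\int_{-M}^1Z_b\,db\ge\int_0^\sigma u(t)\,dt=\frac{\sigma(1-e^{-\pi})}{2\pi}\ge\frac\sigma7 .$$
Some $b$ therefore has $Z_b\ge\sigma/(14M)$. Lemma 1 gives $A_{P_b}(S)\le42M\sigma$ for every $S$ of size $K$. ∎

### C. Obtaining a Hard Source for Random Selection

**Proposition 4.** *We have $\Delta_{\rm rnd}(M,K)\le\pi(2K+5)e^{-K/(32(D+1))}$.*

*Proof.* Set $\sigma=e^{-K/(32(D+1))}$. For $\theta\ge1$, (5) with $a=1/8$ and (7) give
$$\mathbb E_{\boldsymbol\beta}|\chi_m(\theta)|\le1-\frac1{16(D+1)}.$$
By independence and (6), $\mathbb E_{\boldsymbol\beta}\|F_S\|_\infty\le2\sigma^2$ when $|S|=K$.

Since $0\le T_S\le K$, the integral of $|F_S|$ outside $[-K-1,1]$ is at most $\int_{|t|>1}|u|\le\sigma^2$. Thus $\mathbb E_{\boldsymbol\beta}\|F_S\|_1\le(2K+5)\sigma^2$. Fix coefficients for which the average of $\|F_S\|_1$ over $S$ obeys this bound, and apply (4). ∎

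## V. Sensor Selection Methodology

The source in Proposition 3 is hard because no relevant frequency has many quiet sensors. We now show that, once $\eta$ is increased by a constant factor, every separable source has an informative frequency with many quiet sensors. We normalize the decision function (Section V-A), disable quiet sensors (Section V-B), and find the frequency (Section V-C).

Fix a separable source and an integer $1\le M_0\le M$. Only sensors $1,\dots,M_0$, called *candidates*, will be considered for removal.

### A. Obtaining a Score With Bounded Range

**Lemma 2.** *There are $\tilde{\boldsymbol\beta}_1,\dots,\tilde{\boldsymbol\beta}_{M_0}\in\mathbb R^D$ and a function $\tilde b$ of the non-candidate outputs such that*
$$\tilde f(\mathbf q)=\tilde b+\sum_{m\le M_0}\langle\tilde{\boldsymbol\beta}_m,v(q_m)\rangle$$
*satisfies $1\le Y\tilde f(\mathbf Q)\le R$ almost surely, where $\log R\le CM_0^2$.*

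*Proof.* We adapt the classical weight bound [5]. Let $g$ be the candidates' part of the sum in a separating function $f$. Let $\tilde g$ be the same sum with unknown coefficients $\tilde{\boldsymbol\beta}_m$. Impose
$$\tilde g(\mathbf q)-\tilde g(\mathbf q')\ge2\quad\text{whenever }g(\mathbf q)>g(\mathbf q').$$
Scaling $g$ shows that this linear system is feasible. It has $DM_0$ unknowns and integer data of magnitude at most $2V$.

A minimal face of a nonempty polyhedron is the affine space obtained by turning some of its inequalities into equalities and discarding the rest. Cramer's rule therefore gives a solution whose entries have magnitude at most $(DM_0)!\,(2V)^{DM_0}$.

For each value of the non-candidate outputs, let $\tilde b=1-\min\{\tilde g:f>0\}$. If no point has $f>0$, let $\tilde b=-1-\max\tilde g$. Then $\tilde f\ge1$ where $f>0$, and $\tilde f\le-1$ where $f<0$. Take $R=1+2\max|\tilde g|$. ∎

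For the rest of this section, put
$$p=16K/M_0,\qquad\eta=p^{1/D}, \tag{8}$$
and assume $\eta\le1/2$. Call $\theta$ *good* if at least $4K$ candidates are $\eta$-quiet at $\theta$, with respect to the coefficients $\tilde{\boldsymbol\beta}_m$. With $W=Y\tilde f(\mathbf Q)\in[1,R]$, define
$$s(\theta)=\mathbb E[Y\sin(2\pi\theta\tilde f(\mathbf Q))]=\mathbb E\sin(2\pi\theta W).$$

### B. Obtaining the Disabled Set From a Good Frequency

**Lemma 3.** *Let $\Lambda=\exp(16\pi^2V^2K\eta^2)$. If $\theta$ is good, then*
$$\max_{|S|=K}A_P(S)\ge|s(\theta)|/\Lambda-e^{-K/2}.$$

*Proof.* Let $B$ be a set of $4K$ quiet candidates. For $m\in B$, put $z_m=\exp(2\pi\mathrm i\theta\langle\tilde{\boldsymbol\beta}_m,v(q_m)\rangle)$. Then
$$e^{2\pi\mathrm i\theta\tilde f}=z_0\prod_{m\in B}z_m,$$
where $|z_0|=1$ and $z_0$ does not depend on $\mathbf q_B$.

Since $v$ is integer-valued, $z_m=e^{\mathrm i\alpha}$ for some $|\alpha|\le2\pi V\eta$. Now $|2z_m-1|^2=5-4\cos\alpha\le e^{2\alpha^2}$, so $|2z_m-1|\le\Lambda^{1/(4K)}$. For $S\subseteq B$, the function
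$$\psi_S=\Lambda^{-1}z_0\prod_{m\in B\setminus S}(2z_m-1) \tag{9}$$
therefore has modulus at most one. It does not depend on $\mathbf q_S$.

Choose $S$ uniformly among all subsets of $B$. Because $z_m=\frac12+\frac12(2z_m-1)$, the mean of $\operatorname{Im}\psi_S$ is $\sin(2\pi\theta\tilde f)/\Lambda$. Hoeffding's inequality gives $\Pr(|S|<K)\le e^{-K/2}$. Hence some $S$ with $|S|\ge K$ satisfies
$$|\mathbb E[Y\operatorname{Im}\psi_S]|\ge|s(\theta)|/\Lambda-e^{-K/2}. \tag{10}$$
Disable any $K$ members of $S$ and use the rule $\pm\operatorname{Im}\psi_S$. ∎

### C. Obtaining an Informative Good Frequency

It is easy to find a good frequency, and also to find one where $|s|$ is large. The next lemma obtains both properties at once, although the coefficients and $W$ may be spread over many scales.

**Lemma 4.** *Under (8), with $\eta\le1/2$, some good $\theta$ satisfies $|s(\theta)|\ge M_0^{-C}$.*

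*Proof.* Choose an integer $H\le CM_0^2$ with
$$H\ge\max\{16DM_0^2,\ D\cdot D!,\ 4\log(\pi R)\}.$$
Put $\epsilon_j=H^{-D4^j}$ for $0\le j\le6D$, so that $\epsilon_{j+1}=\epsilon_j^4$. Since $M_0\ge32$, we have $\epsilon_{6D}\ge M_0^{-C}$. Suppose, for a contradiction, that
$$|s(\theta)|\le\epsilon_{6D}\quad\text{for every good }\theta. \tag{11}$$

*Step 1: Counting quiet sensors.* For a set $\mathcal M$ of at least $M_0/2$ candidates, define
$$\Phi(\theta)=\frac1{|\mathcal M|}\sum_{m\in\mathcal M}\prod_{d=1}^D\Big(1-\frac{\|\theta\tilde\beta_{m,d}\|_{\mathbb T}}\eta\Big)_+ .$$
Each summand lies in $[0,1]$ and vanishes unless its sensor is quiet. If $\Phi(\theta)\ge p/2$, then at least $pM_0/4=4K$ sensors are quiet, so $\theta$ is good.

Write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. The Fourier coefficients of $(1-\|x\|_{\mathbb T}/\eta)_+$ are $a_h=\eta\operatorname{sinc}^2(h\eta)$, for $h\in\mathbb Z$. They are nonnegative and sum to one. Draw $\mathbf h\in\mathbb Z^D$ with independent entries from this distribution, independently draw $m$ uniformly from $\mathcal M$, and put $\xi=\langle\mathbf h,\tilde{\boldsymbol\beta}_m\rangle$. Then $\Phi(\theta)=\mathbb E\cos(2\pi\theta\xi)$, and
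$$\Pr(\xi=0)\ge p,\qquad\Pr(\|\mathbf h\|_\infty>H)\le\frac D{\eta H}\le\frac p4 . \tag{12}$$
The last inequality uses $\eta\ge p\ge1/M_0$.

The mean of $\Phi$ under the triangular density on $[\theta_0-\omega,\theta_0+\omega]$ is
$$\mathbb E\big[\cos(2\pi\theta_0\xi)\operatorname{sinc}^2(\omega\xi)\big]. \tag{13}$$
For $\theta_0=0$, this is at least $p$, whereas the region $|\theta|<p\omega/4$ has mass at most $p/2$. Since $\Phi$ is even and at most one,
$$\text{every interval }[p\omega/4,\omega],\ \omega>0,\text{ contains a good frequency.} \tag{14}$$

*Step 2: The quantiles of $W$ are far apart.* Let $\tau_j$ be the largest $x$ with $\Pr(W\ge x)\ge\epsilon_j$. These numbers are nondecreasing and lie in $[1,R]$. They satisfy $\Pr(W>\tau_j)<\epsilon_j$, and hence $\Pr(\tau_j\le W\le\tau_{j+1})\ge\epsilon_j/2$.

For $j<6D$, take a good $\theta$ from (14) with $\omega=1/(4\tau_{j+1})$. When $W\le\tau_{j+1}$, we have $\sin(2\pi\theta W)\ge4\theta W\ge pW/(4\tau_{j+1})$. By (11),
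$$\epsilon_{j+1}\ge s(\theta)\ge\frac{p\tau_j}{4\tau_{j+1}}\cdot\frac{\epsilon_j}2-\epsilon_{j+1}.$$
Since $1/\epsilon_j\ge H\ge16/p$, this gives
$$\frac{\tau_{j+1}}{\tau_j}\ge\frac p{16\epsilon_j^3}\ge\epsilon_j^{-2}. \tag{15}$$

*Step 3: Half of the candidates avoid a common range of scales.* Say that candidate $m$ *meets* an interval if it contains $\langle\mathbf h,\tilde{\boldsymbol\beta}_m\rangle$ for some integer vector with $\|\mathbf h\|_\infty\le H$. We claim that each candidate meets at most $D$ of the $2D$ intervals
$$(\tau_{3i},\tau_{3i+2}),\qquad 0\le i<2D.$$

Otherwise, we obtain $D+1$ positive values $\xi_1<\dots<\xi_{D+1}$ whose consecutive ratios exceed $H^{2D}$, by (15). The corresponding vectors in $\mathbb Z^D$ are linearly dependent. By Cramer's rule, they satisfy a nontrivial integer relation with coefficients of magnitude at most $D!H^D$. The values $\xi_l$ satisfy the same relation. The largest index $l$ with a nonzero coefficient has $l\ge2$ and
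$$\xi_l\le D\cdot D!\,H^D\xi_{l-1}\le H^{2D}\xi_{l-1},$$
which is a contradiction.

Consequently, there is $j\le6D-3$ such that at least half of the candidates do not meet $(\tau_j,\tau_{j+2})$. Fix this $j$, and let $\mathcal M$ consist of those candidates.

*Step 4: Finding an informative frequency.* The sine integral $\operatorname{Si}(x)=\int_0^x\sin(t)\,dt/t$ is nonnegative for $x\ge0$ and at least one for $x\ge\pi/2$. Therefore,
$$\int_0^{1/(4\tau_j)}\frac{s(\theta)}\theta\,d\theta=\mathbb E\operatorname{Si}\Big(\frac{\pi W}{2\tau_j}\Big)\ge\epsilon_j .$$
Since $|s(\theta)|\le2\pi R\theta$ for $\theta\ge0$, the region $\theta\le\epsilon_j/(4\pi R)$ contributes at most $\epsilon_j/2$. Some $\theta_0\in(0,1/(4\tau_j)]$ thus satisfies
$$s(\theta_0)\ge\frac{\epsilon_j}{2\log(\pi R/\epsilon_j)}\ge\epsilon_j^2 .$$
The last inequality holds because $1/\epsilon_j\ge H\ge\max\{16,4\log(\pi R)\}$.

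*Step 5: Moving to a nearby good frequency.* Apply (13) with this $\theta_0$, the set $\mathcal M$ from Step 3, and $\omega=H/\tau_{j+2}$. There are three contributions.

- When $|\xi|\le\tau_j$, the cosine is nonnegative. These terms contribute at least $\Pr(\xi=0)\ge p$.
- The event $\tau_j<|\xi|<\tau_{j+2}$ requires $\|\mathbf h\|_\infty>H$. By (12), it contributes at least $-p/4$.
- The event $|\xi|\ge\tau_{j+2}$ contributes at least $-(\pi H)^{-2}\ge-p/4$.

The mean is at least $p/2$, so some good $\theta$ has $|\theta-\theta_0|\le\omega$. Splitting according to whether $W\le\tau_{j+1}$ and using (15), we get
$$|s(\theta)-s(\theta_0)|\le2\pi\omega\tau_{j+1}+2\epsilon_{j+1}\le2\pi H\epsilon_{j+1}^2+2\epsilon_{j+1}\le3\epsilon_j^4 .$$
Hence $s(\theta)\ge\epsilon_j^2-3\epsilon_j^4>\epsilon_{6D}$, contradicting (11). ∎

## VI. Theoretical Analysis

We now determine both worst-case advantages (Section VI-A), relate them to online learning (Section VI-B), and solve one case exactly (Section VI-C).

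### A. Optimized and Random Sensor Selection

**Theorem 1.** *Fix $v$ as in Section II-B. There are $c,C>0$ such that, for all $1\le K\le M/2$,*
$$e^{-C\mathcal E}\le\Delta_{\rm opt}(M,K)\le e^{-c\mathcal E},\qquad\mathcal E=\log(K+1)+K(K/M)^{2/D}.$$

*Proof.* For the upper bound, let $\ell=\log(1/\Delta_{\rm opt})$. Proposition 2 gives $\log(K+1)\le2\ell$, which suffices if $G\le1$. If $G>1$, then $M<K^{1+D/2}$, and Proposition 3 gives
$$cG\le\ell+\log(42M)\le\ell+C\log(K+1)\le(1+2C)\ell .$$

For the lower bound, fix a separable source and take $M_0=\min\{M,K^{D+1}\}$. With $\eta$ as in (8),
$$K\eta^2\le256(G+1)\le C\mathcal E,\qquad\log M_0\le C\mathcal E .$$
If $\eta\le1/2$, Lemmas 3 and 4 give a constant $C_1\ge1$ such that
$$\max_{|S|=K}A_P(S)\ge e^{-C_1\mathcal E}-e^{-K/2}.$$
If also $K\ge4C_1\mathcal E$, the right side is at least $e^{-C_1\mathcal E}/2\ge e^{-(C_1+1)\mathcal E}$, because $\mathcal E\ge\log2$.

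In the remaining cases, either $\eta>1/2$ or $K<4C_1\mathcal E$. Both imply $K\le C\mathcal E$, and Proposition 1 then gives the claim. ∎

**Theorem 2.** *Under the same assumptions, $e^{-CK}\le\Delta_{\rm rnd}(M,K)\le e^{-cK}$.*

*Proof.* Proposition 1 gives the lower bound. Let $\ell=\log(1/\Delta_{\rm rnd})$. Proposition 2 gives $\log(K+1)\le2\ell$, so Proposition 4 gives
$$\frac{K}{32(D+1)}\le\ell+\log(\pi(2K+5))\le C\ell. \qquad ∎$$

For $K\le M/2$, optimized selection therefore guarantees advantage $M^{-O(1)}$ exactly when
$$K=O\big(M^{2/(D+2)}(\log M)^{D/(D+2)}\big).$$
Random selection does so exactly when $K=O(\log M)$. The table lists the optimized cases for the quantizers used in [3].

| Kernel and quantizer | $G$ | Critical $K$, up to logarithms |
|---|---|---|
| Count, 1 bit | $K^3/M^2$ | $M^{2/3}$ |
| Count, 2 bits | $K^{5/3}/M^{2/3}$ | $M^{2/5}$ |
| Count, 3 bits | $K^{9/7}/M^{2/7}$ | $M^{2/9}$ |
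| Linear with offset, uniform points, any fixed $L$ | $K^3/M^2$ | $M^{2/3}$ |

**Remark 1.** Finer quantizers make more sources separable by the count kernel, which is why the worst case deteriorates with $L$. This does not mean that precision hurts on a given source. Our hard sources have conditionally dependent sensors and small margins, so they do not contradict the experiments in [3]. The constants in Theorem 1 are not optimized and grow rapidly with $D$.

### B. Connecting Sensor Selection and Online Learning

Definition (2) allows any fusion rule after selection. For $K\le M^{2/(L+1)}$, the reduced network can keep the count kernel.

**Proposition 5.** *Consider the count kernel with fixed $L$, sufficiently large $M$, and $K\le M^{2/(L+1)}$. Every separable source admits a count-kernel decision function $f'$ of at most $M-K$ sensors with $\mathbb E[Y\operatorname{sgn}f'(\mathbf Q)]\ge M^{-C}$.*

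*Proof.* We may increase $K$ to $\lfloor M^{2/(L+1)}\rfloor$. Take $M_0=M$. For large $M$, we have $\eta\le1/2$ and $K\eta^2\le256$, and $e^{-K/2}$ decays faster than every power of $M$. Lemma 4 and (10) give a set $S$ with $|S|\ge K$ and $|\mathbb E[Y\operatorname{Im}\psi_S]|\ge M^{-C}$.

Now $\tilde b$ is constant, so (9) is a product over $m\notin S$ of functions of $q_m$, each of modulus at most one. Each factor is the average of two functions of modulus exactly one. Expanding the product, we find
$$g=\sum_{m\notin S}g_m(q_m),\qquad 0\le g_m<2\pi,$$
with $|\mathbb E[Y\sin g]|\ge M^{-C}$. Finally,
$$\sin g=\frac12\int_0^{2\pi M}\cos(x)\operatorname{sgn}(g-x)\,dx,\qquad\frac12\int_0^{2\pi M}|\cos x|\,dx=2M.$$
Thus $f'=\pm(g-x)$ has advantage at least $M^{-C}/(2M)$ for some $x$ outside the finite range of $g$. ∎

As in [3], let $\mathrm{ACR}(N)$ be the fraction of the first $N$ samples that are classified correctly. The soft-margin loss of a score $z$ is $(\rho-yz)_+$, where $\rho>0$.

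**Corollary 1.** *There is a separable source with $X_m=Q_m$ for which the following holds under i.i.d. sampling. Suppose an OL algorithm chooses at most $M-K$ sensors at each time, using past samples and its own randomness. Suppose its score depends on the current sample only through their observations. Then, for every $N$,*
$$\mathbb E[\mathrm{ACR}(N)]\le\frac{1+\Delta_{\rm opt}(M,K)}2,$$
*and its expected average soft-margin loss is at least $\rho(1-\Delta_{\rm opt}(M,K))$.*

*Proof.* Take a source attaining $\Delta_{\rm opt}$. Condition on the past and on the algorithm's randomness. The score $z$ is then a fixed function that ignores at least $K$ sensors. Let $\bar z$ be $z/\rho$ clipped to $[-1,1]$. We have
$$\mathbb 1(\operatorname{sgn}z=Y)\le\frac{1+Y\operatorname{sgn}z}2,\qquad(\rho-Yz)_+\ge\rho(1-Y\bar z).$$
Apply (2) to $\operatorname{sgn}z$ and $\bar z$, and average over time. ∎

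**Remark 2.** Corollary 1 covers MSOKSQ once its selection has terminated, because its marginalized count-kernel score ignores sensors of weight zero. On the same source, a rescaled separating function has zero soft-margin loss. With $\lambda_2=0$ in the notation of [3], the optimal full-network BL risk thus tends to zero with the regularization parameter $\lambda_1$, uniformly in $N$. Hence no algorithm can extend [3, Theorem 2] to a general comparison between a reduced network and the full-network BL optimum, even for $K=1$. A comparison with a BL solution that also uses only $M-K$ sensors is not excluded.

### C. An Exact Example

**Proposition 6.** *For the count kernel with $L=2$ and odd $M\ge3$,*
$$\Delta_{\rm opt}(M,1)=\Delta_{\rm rnd}(M,1)=\frac{M-1}{2M}.$$

*Proof.* Let $\mathbf Q$ be uniform on the binary vectors with $(M\pm1)/2$ ones, labeled by majority. After one sensor is removed, the label is determined with probability $(M-1)/(2M)$ and is otherwise unbiased. This proves the upper bound.

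For the lower bound, take any separable source. Relabel the bits and perturb $b$ so that the separating function $f$ is nondecreasing and never zero. Let $\phi_m$ output $\operatorname{sgn}f$ if the bits other than $q_m$ determine it. Otherwise, let it output $(2j+1-M)/(M+1)$, where $j$ is the number of ones among those bits.

At a positive point with $j+1$ ones, only removing a one can leave the sign undetermined. At a negative point with $j$ ones, only removing a zero can. In both cases,
$$\sum_m(1-Y\phi_m)\le\frac{2(j+1)(M-j)}{M+1}\le\frac{M+1}2 .$$
Taking expectations and dividing by $M$ proves the lower bound. ∎

For example, consider the setting $M=11$, $M'=10$ with one-bit quantizers, which is simulated in [3]. Accuracy can fall from $1$ to $8/11$ whichever sensor is removed, and the best fusion rule with the best removal never does worse.

## VII. Conclusion and Future Work

In this paper, we determined, up to constants in the exponent, the worst-case advantage left after at most half of the sensors of an error-free additive-kernel network are disabled, with the quantizer alphabet fixed. For the count kernel, optimized selection has a transition near $M^{2/(L+1)}$ disabled sensors, while random selection has one near $\log M$.

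Our selection method proves existence, and we have not given an efficient way to find its frequency. Finding one, preferably online, would give a selection rule with a worst-case guarantee. It also remains to determine how the bounds change when $L$ grows with $M$, and when the sensors are conditionally independent given the label.

## References

[1] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Nonparametric decentralized detection using kernel methods," *IEEE Trans. Signal Process.*, vol. 53, no. 11, 2005.

[2] W. Wang, Y. Liang, E. P. Xing, and L. Shen, "Nonparametric decentralized detection and sparse sensor selection via weighted kernel," *IEEE Trans. Signal Process.*, vol. 64, no. 2, 2016.

[3] J. Guo, R. G. Raj, D. J. Love, and C. G. Brinton, "Nonparametric decentralized detection and sparse sensor selection via multi-sensor online kernel scalar quantization," arXiv:2205.10681, 2022.

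[4] T. M. Cover and J. M. Van Campenhout, "On the possible orderings in the measurement selection problem," *IEEE Trans. Syst., Man, Cybern.*, vol. 7, no. 9, 1977.

[5] S. Muroga, *Threshold Logic and Its Applications*. Wiley, 1971.

[6] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, no. 3, 1994.

[7] A. A. Sherstov, "Optimal bounds for sign-representing the intersection of two halfspaces by polynomials," *Combinatorica*, vol. 33, no. 1, 2013.

[8] A. A. Sherstov, "The hardest halfspace," arXiv:1902.01765, 2019.

[9] A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson, "Approximate degree, secret sharing, and concentration phenomena," arXiv:1906.00326, 2019.

[10] C. Williamson, "Sharp indistinguishability bounds from non-uniform approximations," arXiv:2103.07842, 2021.

[11] I. Diakonikolas and R. A. Servedio, "Improved approximation of linear threshold functions," arXiv:0910.3719, 2009.

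[12] M. Goldmann, J. Håstad, and A. Razborov, "Majority gates vs. general weighted threshold gates," *Comput. Complexity*, vol. 2, 1992.

[13] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[14] F. Nazarov and Y. Peres, "Trace reconstruction with $\exp(O(n^{1/3}))$ samples," in *Proc. ACM STOC*, 2017.

[15] A. De, R. O'Donnell, and R. A. Servedio, "Optimal mean-based algorithms for trace reconstruction," in *Proc. ACM STOC*, 2017.
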